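# A Four-Thirds Law for the Weak-Input Error Correction Capacity of Bidirectional Associative Memories with Multiplicative Weight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidirectional associative memory (BAM) must tolerate noise in its weights and errors in its input. One-pass analysis suggests that the two losses multiply. We show that iterated recall obeys a different law. We store $m$ random pairs by the outer-product rule, apply independent symmetric multiplicative weight noise with finite moments and variance $\sigma_b^2$, and allow a small fraction of wrong output bits. The layer sizes $n,p$ tend to infinity first, in proportion to $m$. The number of iterations is arbitrary but does not grow with $n$. For fixed $\sigma_b$, as the level $\rho$ of random input errors tends to $1/2$, the best local recall rule has capacity
$$(1+o(1))\left(\tfrac92\,n^2(n+p)\right)^{1/3}(1-2\rho)^{4/3}.$$
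Ordinary sign recall attains this up to a factor that does not depend on $\sigma_b$. At small load we also find the sharp threshold of the best rule under large noise, whenever $\sigma_b^2m/\sqrt{np}$ stays below a constant less than one. Analogous results hold for the synchronous Hopfield network.

## 1 Introduction

An associative memory is useful because it restores a stored pattern from a damaged copy. Kosko's BAM [1] does this for pairs of bipolar patterns. It passes signals back and forth between a layer of $n$ neurons and a layer of $p$ neurons until the state stops changing. In hardware, the weights that carry these signals are also inaccurate.

Leung, Sum and Wong [2] asked how many pairs can be recalled when the weights have multiplicative noise of variance $\sigma_b^2$ and a fraction $\rho$ of the input bits is wrong. They required every bit to be corrected in the first pass, and reported the capacity
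$$\frac{(1-2\rho)\min(n,p)}{2(1+\sigma_b^2)\log\min(n,p)}.$$
Since the signal amplitude is $(1-2\rho)n$, their argument in fact gives the factor $(1-2\rho)^2$, as in [3]. Allowing a small fraction of errors removes the logarithm but keeps the product $(1-2\rho)^2/(1+\sigma_b^2)$.

A BAM, however, iterates. For the noiseless Hopfield network, iteration gives a linear radius of attraction at small linear load [4], and it corrects any fixed $\rho<1/2$ when $m$ is a suitable multiple of $n/\log n$ [5]. Statistical physics gives equations for the first iterations [6] and approximate numerical basins [7,8]. To our knowledge, the order of the capacity as $\rho\to1/2$ has not been determined, even without weight noise.

This paper determines it. Let $\alpha=m/n$ and $q=1-2\rho$. We let $n\to\infty$ first, and then take $\alpha$ small. Consider all rules in which neurons process their own past fields for a number of iterations independent of $n$. For $n=p$ and $\sigma_b^2\alpha\le1-\varepsilon$, the weakest input from which such a rule recovers a nonvanishing overlap is
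$$q=(1+o(1))\,\frac{\alpha^{3/4}}{\sqrt3\,(1-\sigma_b^2\alpha)^{3/2}}$$
(Theorem 1). For fixed $\sigma_b$, Kosko's recall succeeds once $q\ge K\alpha^{3/4}$, with $K$ independent of $\sigma_b$ (Theorem 2). Thus the capacity exponent is $4/3$, and a fixed level of weight noise does not change its order.

The exponent has a simple origin. The ratio of the wanted overlap to the total crosstalk starts at $u=q/\sqrt\alpha$. Linear steps amplify both equally. The gain comes from the fourth cumulant of a bipolar bit and has order $u^3$, while fresh crosstalk costs order $u\sqrt\alpha$. These balance at $u\asymp\alpha^{1/4}$.

Several ideas come from earlier work. Synaptic errors were treated as static Gaussian noise in [9]. Our limit theorem builds on the state evolution and tree expansions of [10,11]. Bounding all iterative rules through an effective signal-to-noise ratio follows [12]. The cubic step is that of independent component analysis [13], and a similar initialization threshold occurs in tensor PCA [14]. The constants $\omega_X,\omega_Y$ below are the squared singular-vector overlaps of [15].

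Section 2 describes the model. Section 3 contains the analysis, Section 4 gives two examples, and Section 5 concludes.

## 2 BAM with Multiplicative Weight Noise

### 2.1 BAM

The library pairs $(X_h,Y_h)\in\{\pm1\}^n\times\{\pm1\}^p$, $h=1,\dots,m$, are stored between layers $F_X$ and $F_Y$ in the matrix $W=\sum_hY_hX_h^T$. With an implemented matrix $\tilde W$, Kosko's recall alternates
$$\mathbf y\leftarrow\operatorname{sgn}(\tilde W\mathbf x),\qquad \mathbf x\leftarrow\operatorname{sgn}(\tilde W^T\mathbf y).\tag{1}$$
A neuron with zero field keeps its state. The process reaches a fixed point for every matrix [1]. The *overlaps* of a state with the first pair are $X_1^T\mathbf x/n$ and $Y_1^T\mathbf y/p$.

### 2.2 Multiplicative Weight Noise

As in [2], $\tilde w_{ji}=(1+b_{ji})w_{ji}$. The entries of $B=(b_{ji})$ are independent of the library and of each other, and have a common symmetric law with variance $\sigma_b^2$. We assume that this law does not depend on $n$ and has all moments finite. Gaussian noise and bounded noise both qualify.

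### 2.3 Local Recall Rules

A *local rule* is a finite sequence of transmissions. In a transmission, every neuron of one layer applies the same function to all fields it has received and, in $F_X$, to its input bit. The resulting vector is the *message*. It is multiplied by $\tilde W/n$ or $\tilde W^T/p$, and the product is the *field* received by the other layer.

The functions have at most linear growth. They may be discontinuous, provided that the discontinuities have probability zero in the limit model below. The functions and the number of transmissions may depend on the limiting ratios, on $\sigma_b$ and on $\rho$, but not on $n$. Any fixed number of steps of (1) is a local rule, as we check in Section 3.3.

## 3 Analysis on Iterated Recall with Multiplicative Weight Noise

### 3.1 The Large-Size Limit

We use these assumptions and notations.

- As $n\to\infty$, $p/n\to r>0$ and $m/n\to\alpha>0$. "With high probability" refers to this limit.
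- All library bits are independent and equiprobable. The input is $X_1$ with $\rho n+o(n)$ uniformly chosen bits flipped, and $q=1-2\rho>0$.
- A layer is denoted by $\ell\in\{X,Y\}$ and the other layer by $\bar\ell$. We put $\alpha_X=\alpha$, $\alpha_Y=\alpha/r$, $\Delta_\ell=\sigma_b^2\alpha_\ell$ and $\Delta=\sqrt{\Delta_X\Delta_Y}$.
- The columns of $X'$ and $Y'$ are the patterns $2,\dots,m$. The entrywise product is $\circ$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

We need two norm bounds. A $k\times m$ matrix of independent signs has norm at most
$$C(\sqrt k+\sqrt m+s)\quad\text{with probability at least }1-2e^{-s^2}\tag{2}$$
[16, Theorem 4.4.5]. Also, with high probability,
$$\|B\circ W\|\le C\sigma_b\sqrt{m(n+p)},\qquad \|B\|\le C\sigma_b\sqrt{n+p}.\tag{3}$$
To see (3), consider a $p\times n$ matrix with independent symmetric entries bounded by $L$, whose variances sum to at most $s^2$ in each row and column. Its norm is at most $3s+CL\sqrt{\log(n+p)}$ with high probability [17, Corollary 3.12]. Apply this given the library, after truncating $B$. With high probability $|b_{ji}|\le n^{1/8}$ and $|w_{ji}|\le n^{1/8}\sqrt m$ for all $i,j$, and Bernstein's inequality bounds the mean square of every row and column of $W$ by $2m$. In particular, $\|\tilde W\|=O(n)$.

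**The limit model.** Each layer has a probability space that describes a typical neuron. It carries a uniform sign $\xi$, the target bit. In $F_X$ it also carries the input bit $x_0$, which is $\xi$ times an independent sign of mean $q$. Each space further carries two independent infinite standard Gaussian sequences. We call their closed linear span the *Gaussian space* of the layer.

Let $\mathcal L$ be the orthogonal sum of the two $L^2$ spaces. It is separable, so we can fix linear isometries $G_\ell$ and $G'_\ell$ from $\mathcal L$ into the closed spans of the two sequences of layer $\ell$.

Let $\mathcal V_\ell$ be the span of the messages sent so far by layer $\ell$. An *observable* of layer $\ell$ is a square-integrable function of its input bit, if any, and of the variables $H(y)$, $y\in\mathcal V_{\bar\ell}$. For an observable $z$ we define the following linear maps recursively:
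$$\begin{aligned}
&Tz\in\mathcal V_{\bar\ell}:\quad g(Tz)\text{ is the projection of }z\text{ on the Gaussian space},\\
&Sz=z+Tz+T^2z+\cdots\in\mathcal L,\qquad a(z)=\mathrm E[\xi z],\\
&v(z)=\sqrt{\alpha_X}\,(Sz)_X+\sqrt{\alpha_Y}\,(Sz)_Y=\sqrt{\alpha_\ell}\,z+v(Tz),\\
&g(z)=G_{\bar\ell}(v(z))+\sqrt{\Delta_\ell}\,G'_{\bar\ell}(z),\qquad H(z)=a(z)\xi+g(z),\\
&M(z)=\alpha_{\bar\ell}\,(Sz)_{\bar\ell}+\Delta_{\bar\ell}\,Tz .
\end{aligned}\tag{4}$$
When $z$ is sent, the other layer receives the field $H(z)+M(z)$. Here $v(z)$ represents the overlaps with the other patterns. The *memory term* $M(z)$ is a known linear combination of the receiver's own past messages, so a rule may subtract it.

These definitions are consistent. The variable $z$ depends on the Gaussians only through $g(\mathcal V_{\bar\ell})$, so its projection lies there. The sum $Sz$ is finite because $T$ leads to strictly earlier messages. If $g(z)=0$, then $Sz=0$ and so $z=Sz-TSz=0$. Hence $g$ is injective and $T$ is well defined. We will often use
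$$\|g(z)\|^2=\|v(z)\|^2+\Delta_\ell\|z\|^2,\qquad \|g(Tz)\|\le\|z\|.\tag{5}$$

**Lemma 1.** *For every local rule and each layer, the joint empirical law of the target bit, input bit, messages and fields converges in probability, together with its second moments, to the law in the limit model.*

*Proof.* Put $N=B\circ Y'X'^T$. By (3), $\tilde W=Y_1X_1^T+Y'X'^T+N$ up to a matrix of norm $o(n)$. The matrices $X',Y',N$ are independent of the first pair and the input, on which we condition. If $\sigma_b=0$, omit $N$.

*Step 1: polynomial messages and Gaussian matrices.* We use state evolution [10,11] in the following form. Let $\mathbf G$ be a symmetric $D\times D$ matrix with zero diagonal and independent $N(0,1/D)$ entries above it. Give its indices deterministic labels from a finite set, with convergent frequencies. For polynomials $P_t$ applied entrywise, let
$$\mathbf u_t=P_t(\text{label},\mathbf g_0,\dots,\mathbf g_{t-1}),\qquad \mathbf g_t=\mathbf G\mathbf u_t-\sum_{s<t}\mathrm E[\partial_sP_t]\,\mathbf u_s .$$
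Then all joint empirical moments converge in probability. In the limit, under which the expectations are taken, the $g_t$ are centered, jointly Gaussian and independent of the label, with $\mathrm E[g_sg_t]=\mathrm E[u_su_t]$.

Take $D=n+p+m-1$, and replace $X'$, $Y'$ and $N/(\sigma_b\sqrt m)$ by the three off-diagonal blocks of $\sqrt D\,\mathbf G$. Let the message $x$ of $F_X$ be a polynomial in $x_0$ and the variables $H(y_s)$. Gaussian integration by parts gives $Tx=\sum_sR_sy_s$, where $R_s=\mathrm E[\partial x/\partial H(y_s)]$. A transmission consists of three products, and state evolution splits them as follows.

| Product | Gaussian part | Correction |
|---|---|---|
| $\mathbf v=X'^T\mathbf x/n$ | squared length $\alpha_X\mathrm E x^2$ | $\sum_sR_s\mathbf v_s$ |
| $Y'\mathbf v$ | entry variance $\mathbf v^T\mathbf v$ | $\alpha_Y(Sx)_Y$ |
| $N\mathbf x/n$ | entry variance $\Delta_X\mathrm E x^2$ | $\Delta_YTx$ |

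Here $\mathbf v_s=Y'^T\mathbf y_s/p$. Inner products follow by polarization, and Gaussian parts from different blocks are independent. Unrolling the first row writes $\mathbf v$ as the sum of the Gaussian parts belonging to the terms of $Sx$. This gives the inner products of $v(x)$ and the derivatives used in the second row. Messages of $F_Y$ are symmetric, so we obtain (4).

*Step 2: the true matrices.* Run the same recursion, with the same constants, on the true blocks. Each empirical moment is a linear combination of sums
$$D^{-1-k/2}\sum\ \prod_{\text{edges}}(\text{matrix entry}),$$
taken over label-respecting maps of a tree with $k$ edges into the indices. Group the maps by which vertices coincide. A group gives a connected multigraph with $k'$ vertices, and has weight of order $D^{k'-1-k/2}$.

Suppose that its expected product is nonzero. Since $b_{ji}$ is symmetric, every $N$-edge has even multiplicity. Now fix a pattern vertex $h$ and a connected component of the neuron vertices under $N$-edges. Reversing the bits of pattern $h$ on that component preserves their law and all $N$-entries in the product. Hence an even number of edges joins $h$ to the component. Extend spanning trees of the components to a spanning tree of the multigraph. Each of its edges accounts for at least two edges, so $k\ge2(k'-1)$ and the weight is bounded.

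By the central limit theorem, the finitely many entries of $Y'X'^T/\sqrt m$ in the product converge, with all moments, to independent standard normals. These are independent of the entries of $X',Y'$ in the product. So only graphs with all multiplicities even contribute. Among them only doubled trees have nonvanishing weight, and their expected product tends to 1, as in the Gaussian case. The same count for a union of two trees shows that the variance vanishes.

Thus the moments have the limits of Step 1. Since $X_1^T\mathbf x/n\to a(x)$, the vectors of this recursion satisfy "field $=H+M$" for $\tilde W$, up to $o(1)$ in root mean square.

*Step 3: general rules.* In the network, define the vector for $H$ by subtracting the memory term, with its limiting coefficients, from the field. We show by induction that a polynomial recursion approximates the first $t$ transmissions to any accuracy, both in $L^2$ in the limit model and in root mean square in the network.

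The next message is a function $f$ of $x_0$ and the received variables $H$. It has linear growth and is almost surely continuous. The law of its arguments is a finite mixture of Gaussians, so some polynomial $P$ is within $\varepsilon$ of $f$ in $L^2$. Now make the earlier approximations sufficiently accurate. The approximating vectors have bounded empirical moments, and the true vectors converge with their second moments. By uniform integrability, the two new messages are within $2\varepsilon$ in both senses.

In a basis of earlier messages, the coefficients of $T$ solve a nonsingular linear system, so all quantities in (4) vary continuously. The new network fields are close because $\|\tilde W\|=O(n)$. If the new limiting message is a linear combination of earlier ones, use that same combination as its approximation. This preserves the bases and completes the induction. ∎

### 3.2 Capacity

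For $\Delta<1$ define
$$\omega_\ell=\frac{1-\Delta^2}{1+\Delta_{\bar\ell}},\qquad A=\omega_X^4+r\omega_Y^4,\qquad q_*=\left(\frac{2\alpha^3}{9\,\omega_X^2A}\right)^{1/4},\qquad U_*=\sqrt{\frac{\alpha}{2A}} .$$
Direct substitution gives
$$\frac1{\omega_\ell}=1+\frac{\Delta_{\bar\ell}}{\omega_{\bar\ell}},\qquad \alpha_X\Delta_Y=\alpha_Y\Delta_X,\tag{6}$$
and
$$J_q(U):=\frac{\omega_Xq^2+\frac23AU^3}{\alpha}=U_*\left[\frac23\Big(\frac q{q_*}\Big)^2+\frac13\Big(\frac U{U_*}\Big)^3\right].\tag{7}$$
In Lemmas 2 and 3 we fix $r$ and $\varepsilon\in(0,1)$, and assume $\Delta\le1-\varepsilon$. Constants depend only on $r$ and $\varepsilon$, and $o(1)$ refers to $\alpha\to0$.

We first describe what a neuron knows. At any stage, let
$$\mu_\ell=\max_{0\ne y\in\mathcal V_{\bar\ell}}\frac{|a(y)|}{\|g(y)\|},$$
with $\mu_\ell=0$ if the span is zero. There is a unit vector $Z$ in the Gaussian space such that $a(y)=\mu_\ell\mathrm E[Zg(y)]$ on $\mathcal V_{\bar\ell}$. Every $H(y)$ is then a multiple of $V=\mu_\ell\xi+Z$ plus a Gaussian independent of $(\xi,x_0,Z)$. The conditional mean of $\xi$ is
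$$\hat\xi=\tanh(\mu_\ell V+x_0\operatorname{artanh}q).$$
Here and below, terms involving $q$ or $x_0$ are omitted in $F_Y$. For every observable $z$ we have $a(Tz)=\mu_\ell\mathrm E[Zz]$, and hence
$$a(z)-a(Tz)=\mathrm E[z\Psi_\ell],\qquad \Psi_\ell=(1+\mu_\ell^2)\hat\xi-\mu_\ell V.\tag{8}$$
Jensen's inequality gives $\mathrm E\tanh^2(\mu V)=1-e^{-\mu^2/2}\,\mathrm E\operatorname{sech}(\mu Z)\le1-e^{-\mu^2}\le\mu^2$. Therefore
$$|a(z)|\le(\mu_\ell+\operatorname{artanh}q)\,\|z\|.\tag{9}$$

**Lemma 2.** *If $\alpha$ is small and $q\le(1-\varepsilon)q_*$, then $\mu_\ell^2\le\omega_\ell U_*$ in both layers at every stage of every local rule.*

*Proof.* Put $\theta=1+\varepsilon/3$. We prove the claim by induction on the transmissions, together with
$$\|v(z)\|^2\le\theta\,\omega_{\bar\ell}\,\|g(z)\|^2\qquad(z\in\mathcal V_\ell).\tag{10}$$
It suffices to treat an arbitrary current observable $x$ with $\|g(x)\|=1$. We take $x$ in $F_X$; the other case is the same.

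By (4), (5) and the hypothesis for $Tx$, we have $\|v(x)\|\le(\sqrt{\theta\omega_X}+\sqrt\alpha)\|x\|$. Then (5) and (6) give
$$\frac{1}{\|v(x)\|^2}\ge1+\frac{\Delta_X}{\theta\omega_X}-O(\sqrt\alpha)=\frac1{\theta\omega_Y}+1-\frac1\theta-O(\sqrt\alpha)\ge\frac1{\theta\omega_Y}.$$
This is (10) for $x$.

Write $Sx=S_X+S_Y$. Then $TS_X=S_Y$, $TS_Y=S_X-x$ and $\|Sx\|=O(\alpha^{-1/2})$. Adding (8) for $S_X$ and $S_Y$ gives
$$a(x)=\mathrm E[S_X\Psi_X]+\mathrm E[S_Y\Psi_Y].\tag{11}$$
Since $\mu_\ell=O(\alpha^{1/4})$ and $q=O(\alpha^{3/4})$, Taylor expansion gives $\|\Psi_\ell-\Psi_\ell^0\|=O(\alpha)$, where
$$\Psi^0_\ell=qx_0+\mu_\ell^3(Z-Z^3/3),\qquad \|\Psi_\ell^0\|^2=q^2+\tfrac23\mu_\ell^6 .$$
The variable $\Psi_\ell^0$ is orthogonal to the Gaussian space. Let $P_\ell$ be the squared distance from $S_\ell$ to that space. By (5),
$$P_X\le\|S_X\|^2-\Delta_Y\|S_Y\|^2,\qquad P_Y\le\|S_Y\|^2-\Delta_X\|S_X-x\|^2 .$$
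Because $\Delta_X\|x\|^2\le1$, dropping $x$ in the last term costs $O(\alpha^{-1/2})$. So (6) yields
$$\sum_\ell\frac{\alpha_\ell P_\ell}{\omega_\ell}\le\sum_\ell\alpha_\ell\|S_\ell\|^2+O(\sqrt\alpha)=\|v(x)\|^2+O(\sqrt\alpha).$$
The induction hypothesis and (7) give
$$\sum_\ell\frac{\omega_\ell\|\Psi^0_\ell\|^2}{\alpha_\ell}\le J_q(U_*)\le(1-2\varepsilon/3)U_* .$$
Applying the Cauchy–Schwarz inequality to (11), we get
$$|a(x)|\le\sqrt{(1-\varepsilon/3)\,\omega_YU_*}+O(\sqrt\alpha).$$
As $U_*\asymp\sqrt\alpha$, this is at most $\sqrt{\omega_YU_*}$. ∎

We now match this bound. Say that a rule *reaches level* $U\in(0,1]$ if each layer has an observable
$$V_\ell=c_\ell\xi+\sqrt{1-c_\ell^2}\,Z_\ell,\qquad c_\ell\ge\sqrt{\omega_\ell U},$$
where $Z_\ell$ is a unit vector in the Gaussian space. Level 0 is the initial state, for which we put $c_\ell=0$.

**Lemma 3.** *Let $q\ge q_0=(1+\varepsilon)q_*$. A rule that reaches level $U$ can be extended to reach level $(1-o(1))J_{q_0}(U)/(1+J_{q_0}(U))$, uniformly in $U$.*

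*Proof.* Put $\chi(w)=w-w^3/3$. Direct calculation gives
$$\mathrm E\chi'(V_\ell)=0,\qquad \mathrm E[\xi\chi(V_\ell)]=\tfrac23c_\ell^3,\qquad \mathrm E\chi(V_\ell)^2=\tfrac19(6-18c_\ell^4+16c_\ell^6)\le\tfrac23 .$$
Define
$$f_X=\frac{\omega_X}{\alpha_X}\big(q_0x_0+c_X^3\chi(V_X)\big),\qquad f_Y=\frac{\omega_Y}{\alpha_Y}\,c_Y^3\chi(V_Y).$$
Both are orthogonal to the Gaussian space, so $Tf_\ell=0$. Both satisfy $a(f_\ell)\ge0$. Put
$$a_*=a(f_X)+a(f_Y),\qquad \Sigma^2=\sum_\ell\frac{\alpha_\ell\|f_\ell\|^2}{\omega_\ell},\qquad \Lambda^2=a_*^2+\Sigma^2 .$$
Let $J'=\omega_Xq_0^2/\alpha+\frac23\sum_\ell\omega_\ell c_\ell^6/\alpha_\ell$, so that $J'\ge J_{q_0}(U)$. Then $a_*\ge J'$ and $\Sigma^2\le(1+2q_0)J'$. Hence
$$\frac{a_*^2}{\Lambda^2}\ge(1-o(1))\frac{J_{q_0}(U)}{1+J_{q_0}(U)}.\tag{12}$$
To obtain linear growth, clip $\chi$ at a high level and subtract the linear function that restores $\mathrm E\chi'(V_\ell)=0$. This changes $f_\ell$ arbitrarily little in $L^2$ and preserves (12).

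Now transmit $z_0=f_X$, then $z_1=H(z_0)+f_Y$, and then $z_{k+1}=H(z_k)$ for $1\le k\le k_0=\lceil\alpha^{-1/4}\rceil$. Let $\ell(k)$ be the layer of $z_k$. We have $Tz_{k+1}=z_k$, so
$$v(z_k)=\sum_{j\le k}\sqrt{\alpha_{\ell(j)}}\,z_j,\qquad a(z_k)=a_*\quad(k\ge1).$$

Write $\mathcal Nz=\sqrt{\Delta_\ell}\,G'_{\bar\ell}(z)$, and let $\bar z_k$ follow the same recursion with $\mathcal N$ in place of $H$. On each layer, $\mathcal N$ is a multiple of an isometry into a Gaussian space. So the vectors $\mathcal N^jf_X$ and $\mathcal N^jf_Y$, $j\ge0$, are pairwise orthogonal. Summing the geometric series with (6) gives
$$\Big\|\sum_{j\le k}\sqrt{\alpha_{\ell(j)}}\,\bar z_j\Big\|\le\Sigma .$$
Also $\|H(z)-\mathcal Nz\|^2=a(z)^2+\|v(z)\|^2$ and $\sum_j\|\mathcal N^j\|\le C$. Since $k_0\sqrt\alpha\to0$, induction on $k$ gives
$$\|z_k-\bar z_k\|\le C\Lambda,\qquad \|v(z_k)\|\le\Sigma+Ck\sqrt\alpha\,\Lambda .$$
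Consequently, for $k\ge1$,
$$\|z_{k+1}\|^2\le(1+o(1))\Lambda^2+\Delta_{\ell(k)}\|z_k\|^2 .$$
The initial value $\|z_1\|^2\le C\Lambda^2/\alpha$ is damped by $\Delta^2$ every two steps. By (6), $\|z_k\|^2\le(1+o(1))\Lambda^2/\omega_{\ell(k)}$ for $k=k_0$ and $k=k_0+1$. Normalize these two observables and apply (12). ∎

**Theorem 1.** *Fix $r>0$ and $\varepsilon\in(0,1)$. There are $\alpha_0,C>0$ such that, under the assumptions of Sections 2 and 3.1, the following hold for $\alpha\le\alpha_0$ and $\Delta\le1-\varepsilon$.*

*(a) If $q\le(1-\varepsilon)q_*$, every bipolar message of every local rule has limiting overlap at most $C\alpha^{1/4}$.*

*(b) If $q\ge(1+\varepsilon)q_*$, some local rule produces in each layer $\ell$ a bipolar message with limiting overlap at least $2\Phi\big(\sqrt{\omega_\ell/(1-\omega_\ell)}\big)-1-\varepsilon$.*

*For any $\alpha$, if instead $\Delta>1$ and $q<1$, every bipolar message of every local rule has limiting overlap at most $\max(1,\Delta_X^{-1/2})\frac{\Delta}{\Delta-1}\operatorname{artanh}q$.*

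*Proof.* By Lemma 1 we may work in the limit model. Part (a) follows from Lemma 2 and (9).

For (b), the inequality of arithmetic and geometric means in (7) gives $J_{q_0}(U)\ge(1+\varepsilon)U$. Lemma 3 first produces a positive level. It then multiplies any level $U\le\varepsilon/4$ by a fixed factor greater than one. Once $U\ge\varepsilon/4$, we have $J_{q_0}(U)\ge c/\alpha$, so one more application reaches level $1-o(1)$. Output $\operatorname{sgn}V_\ell$.

Finally, (5) and (9) show that a transmission leaves $\mu_Y\le(\mu_X+\operatorname{artanh}q)/\sqrt{\Delta_X}$ and $\mu_X\le\mu_Y/\sqrt{\Delta_Y}$. If $\Delta>1$, induction gives $\mu_X\le(\operatorname{artanh}q)/(\Delta-1)$, and (9) gives the last claim. ∎

### 3.3 Error Correction by Kosko's Recall

The rule of Lemma 3 subtracts the memory term. Kosko's recall does not. That term has order $\sqrt\alpha$, while the gain per step near the threshold has order only $\alpha^{3/4}$. We must show that its effect on the wanted overlap almost cancels.

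Fix $\sigma_b$. In this subsection, $c$, $C$ and $O(\cdot)$ depend only on $r$, and a subscript $\sigma$ allows dependence on $\sigma_b$. The recall is
$$z_0=x_0,\qquad z_{t+1}=\operatorname{sgn}(H_t+M_t),$$
where $a_t,v_t,g_t,H_t,M_t$ are the values of (4) at $z_t$. Let $\alpha_t$ be $\alpha_\ell$ for the layer of $z_t$, and put
$$\nu_t=\|v_t\|,\qquad e_t=v_t/\nu_t,\qquad u_t=a_t/\nu_t,\qquad \pi_t=\langle v_t,x_0\rangle .$$
Thus $e_0=x_0$, $\pi_0=\sqrt\alpha$ and $u_0=q/\sqrt\alpha$. For small $\alpha$, (4) and (5) give at all times
$$\nu_t\le2,\qquad \|M_t\|=O_\sigma(\sqrt\alpha),\qquad \|g_t\|^2=\nu_t^2+O_\sigma(\alpha).\tag{13}$$

The messages are linearly independent. Indeed, if $z_0,\dots,z_t$ are, then $g_t$ has a nonzero component independent of the receiver's past, because $g$ is injective. So $z_{t+1}$ is not a function of that past. The same fact shows that a zero field has probability zero, so Lemma 1 applies.

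**Lemma 4.** *Write $Tz_t=\sum_{s<t}R_{ts}z_s$ and $Sz_t=\sum_{s\le t}\gamma_{ts}z_s$. Then $a_t,\pi_t,R_{ts},\gamma_{ts}\ge0$, and*
$$\sum_sR_{ts}\pi_s\le\pi_t,\qquad \gamma_{ts}\pi_s\le\pi_t .$$

*Proof.* Use induction on $t$. The earlier memory terms have nonnegative coefficients, so $z_t$ is a nondecreasing function of $\xi$, $x_0$ and the received $g_s$. These $g_s$ form a nondegenerate Gaussian vector. The projection coefficient $R_{ts}$ is therefore the derivative of $\mathrm Ez_t$ under a shift of $g_s$, which is nonnegative.

Monotonicity and $q\ge0$ also give $a_t\ge0$ and $\langle z_t,x_0\rangle\ge0$. The remaining claims follow from
$$\pi_t=\sum_sR_{ts}\pi_s+\sqrt{\alpha_t}\,\langle z_t,x_0\rangle,\qquad \gamma_{tt}=1,\qquad \gamma_{ts}=\sum_jR_{tj}\gamma_{js}\quad(s<t).\qquad∎$$

**Lemma 5.** *There is $K=K(r)$ such that, if $\alpha\le\alpha_0(r,\sigma_b)$ and $q\ge K\alpha^{3/4}$, then $a_t\ge c_\sigma$ for some $t$.*

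*Proof.* We choose $\eta$ small in terms of $r$, then $K$ large, and then $\alpha$ small. With $\tilde u=u_0/\sqrt{1+\sigma_b^2}$, the first pass gives
$$a_1=2\Phi(\tilde u)-1,\qquad v_1=\frac{2\varphi(\tilde u)}{\sqrt{1+\sigma_b^2}}\,x_0+\sqrt{\alpha_1}\,z_1 .$$
If $u_0>\eta$, we are done. Otherwise $q\le\sqrt\alpha$, and
$$c_\sigma\le\pi_1\le\nu_1\le1,\qquad \|e_1-x_0\|=O_\sigma(\sqrt\alpha),\qquad u_1\ge u_0/2\ge K\alpha^{1/4}/2 .$$

We claim that, as long as $1\le t\le\eta/\sqrt\alpha$ and $u_1,\dots,u_t\le\eta$,
$$\|v_{t+1}-2\varphi(u_t)e_t-\sqrt{\alpha_{t+1}}\,z_{t+1}\|\le\sqrt{\eta\alpha},\tag{14}$$
$$u_t^3/6\le u_{t+1}-u_t\le u_t^3.\tag{15}$$
This suffices. By (15), $u_t^{-2}$ falls by at least $1/4$ per step. So $u_t$ first exceeds $\eta$ at some $t\le2+16/(K^2\sqrt\alpha)<\eta/\sqrt\alpha$, and then $a_t=u_t\nu_t\ge c_\sigma$. To prove the claim at time $t$, assume it at all earlier times.

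*Step 1: the memory term.* By (14), for $2\le s\le t$ we have $3/4\le\nu_s\le1$ and $\|e_s-e_{s-1}\|\le C\sqrt\alpha$. Hence $\|e_s-x_0\|\le C\eta$ and $\pi_s\ge1/2$.

For $z_j$ in the receiving layer, the coefficient of $z_j$ in $M_s$ is $\alpha_j(\gamma_{sj}+\sigma_b^2R_{sj})$. Lemma 4 therefore gives, pointwise and for $1\le s\le t$,
$$M_s=\beta_sx_0+\sum_{2\le j<s}\kappa_{sj}z_j+O_\sigma(\alpha),\qquad \beta_s=O_\sigma(\sqrt\alpha),\quad 0\le\kappa_{sj}\le C\alpha.\tag{16}$$
Only variables of the receiving layer occur, and $\sum_j\kappa_{sj}\le C\eta\sqrt\alpha$.

*Step 2: proof of (14).* Put $\bar z=\operatorname{sgn}(H_t+\beta_tx_0)$. Then $T\bar z=\lambda z_t$, where
$$\lambda\nu_t=\frac{2\nu_t}{\|g_t\|}\,\mathrm E\,\varphi\Big(\frac{a_t+\beta_t\xi x_0}{\|g_t\|}\Big)=2\varphi(u_t)+O_\sigma(\alpha).$$
The last equality uses $\mathrm E[\xi x_0]=q\le\sqrt\alpha$.

By (16), $z_{t+1}=\bar z$ unless $g_t/\|g_t\|$ lies in an interval of length $C\eta\sqrt\alpha$ determined by $(\xi,x_0)$. This also holds for $t=1$, where the sum in (16) is empty. For any unit vector $Z$ in the Gaussian space, the integral of $|Z|$ over this event is at most $C\eta\sqrt\alpha$, because $(1+|w|)\varphi(w)$ is bounded. Hence
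$$\|v(T(z_{t+1}-\bar z))\|\le\|g(T(z_{t+1}-\bar z))\|\le C\eta\sqrt\alpha .$$
Together with (4), this proves (14).

*Step 3: the crosstalk moves at a steady speed.* Let $\zeta=\operatorname{sgn}G_X(x_0)+\operatorname{sgn}G_Y(x_0)\in\mathcal L$. It is orthogonal to $x_0$, so $|\langle e_s,\zeta\rangle|\le C\eta$.

For $1\le s<t$, the variable $(H_s+M_s)/\nu_s$ is within $C\eta$ in $L^2$ of $G_\ell(x_0)$, where $\ell$ is the receiving layer. Thus $\langle z_{s+1},\zeta\rangle\ge1/2$, and (14) gives $\langle e_{s+1}-e_s,\zeta\rangle\ge c\sqrt\alpha$. Sum these inequalities. Since $e_s$ and $e_t$ make an acute angle,
$$\|v_s-\theta v_t\|\ge c\,\nu_s\sqrt\alpha\,(t-s)\qquad\text{for all real }\theta.\tag{17}$$

*Step 4: proof of (15).* Consider the indices $s$ for which $z_{s+1}$ occurs in the sum (16) for $M_t$. They satisfy $1\le s\le t-2$. Write $g_s=\theta_sg_t+g_s^\perp$, with $g_s^\perp$ independent of $g_t$. Then $0<\theta_s\le2$ and $\|g_s^\perp\|\ge\|v_s-\theta_sv_t\|$. Put
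$$L_s=H_s-\theta_sH_t=(a_s-\theta_sa_t)\xi+g_s^\perp .$$
By (15) at earlier times,
$$|a_s-\theta_sa_t|\le\nu_s|u_s-u_t|+u_t|\nu_s-\theta_s\nu_t|\le\nu_s(t-s)u_t^3+u_t\|g_s^\perp\| .$$
Using (17) and $u_t^2\ge\sqrt\alpha$, we obtain
$$|\mathrm E[\xi\operatorname{sgn}L_s]|\le Cu_t^3/\sqrt\alpha.\tag{18}$$

Define
$$\bar M=\beta_tx_0+\sum_s\kappa_{t,s+1}\operatorname{sgn}L_s .$$
Let $\delta=O_\sigma(\sqrt\alpha)$ bound $|\bar M|$ and $|M_1|,\dots,|M_t|$ pointwise. If $|H_t|>\delta$, then $z_{t+1}=\operatorname{sgn}(H_t+\bar M)$. If $|H_t|\le\delta$, then $z_{s+1}=\operatorname{sgn}L_s$ unless $|L_s|\le3\delta$, and so
$$|M_t-\bar M|\le\Gamma:=C\alpha\sum_s\mathbf 1\{|L_s|\le3\delta\}+C_\sigma\alpha .$$
The triple $(\xi,\bar M,\Gamma)$ is independent of $g_t$. Therefore, by (17),
$$\Pr\big(z_{t+1}\ne\operatorname{sgn}(H_t+\bar M)\big)\le C_\sigma\mathrm E\Gamma\le C_\sigma\alpha\Big(1+\sum_s\frac1{t-s}\Big)=O_\sigma\big(\alpha\log\tfrac1\alpha\big).$$
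Integrating over $g_t$, expanding in $\bar M$ and using (18), we get
$$\mathrm E[\xi\operatorname{sgn}(H_t+\bar M)]=2\,\mathrm E\,\Phi\Big(\frac{a_t+\xi\bar M}{\|g_t\|}\Big)-1=2\Phi(u_t)-1+O(\eta u_t^3)+O_\sigma(\alpha).$$
Since $u_t^3\ge\alpha^{3/4}$, it follows that $a_{t+1}=2\Phi(u_t)-1+O(\eta u_t^3)$. By (14), $\nu_{t+1}=2\varphi(u_t)+O(\sqrt\alpha)$. Dividing,
$$u_{t+1}=u_t+\tfrac13u_t^3+O\big(\eta u_t^3+u_t\sqrt\alpha\big).$$
As $\sqrt\alpha\le4u_t^2/K^2$, this proves (15). ∎

**Lemma 6.** *For all $a,\varepsilon>0$ there is $k$ such that, if $\alpha$ is small enough and $a_t\ge a$, then $a_{t+k}\ge1-\varepsilon$.*

*Proof.* When $a_t$ is bounded below, the density of $H_t$ near zero is bounded, whatever $\|g_t\|$ is. By (13), $\|z_{t+1}-\operatorname{sgn}H_t\|\to0$ as $\alpha\to0$, uniformly in $t$. Hence
$$(a_{t+1},\nu_{t+1})=\big(2\Phi(a_t/\nu_t)-1,\ 2\varphi(a_t/\nu_t)\big)+o(1).$$
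The limiting map extends continuously to $\nu_t=0$ when $a_t>0$. It sends the ratio $u$ to $(2\Phi(u)-1)/(2\varphi(u))\ge u+u^3/3$. Its iterates therefore tend to $(1,0)$ uniformly on $[a,1]\times[0,2]$. Choose $k$ first and then $\alpha$. ∎

**Theorem 2.** *Fix $r$. There are $K,c>0$, depending only on $r$, with the following property under the assumptions of Sections 2 and 3.1. If $\alpha\le\alpha_0(r,\sigma_b)$ and $1-2\rho\ge K\alpha^{3/4}$, then with high probability Kosko's recall converges to a fixed point that differs from $(X_1,Y_1)$ in at most a fraction $\exp\{-c/((1+\sigma_b^2)\alpha)\}$ of each layer.*

*Proof.* Fix a small $d_0=d_0(r)\le1/8$. By Lemmas 1, 5 and 6, with high probability one layer has an error fraction below $d_0$ after a number of steps independent of $n$. It remains to control all later steps.

Put $\Xi=Y'X'^T+B\circ W$. If $\mathbf x$ has error fraction $d\le d_0$, then
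$$\tilde W\mathbf x/n=(1-2d)Y_1+\Xi X_1/n+\Xi(\mathbf x-X_1)/n .$$
An output bit can be wrong only if one of the last two terms has magnitude at least $1/4$ there. By Lemma 1 with $q=1$, the second term has this magnitude on a fraction at most $d_1=\exp\{-c/((1+\sigma_b^2)\alpha)\}$ of the bits.

For the third term, use (3), and apply (2) with a union bound over all sets of $\lfloor d_0n\rfloor$ rows of $X'$. With high probability, for all such $\mathbf x$ at once,
$$\frac1p\,\|\Xi(\mathbf x-X_1)/n\|^2\le C\big[(1+\sigma_b^2)\alpha+d_0\log(e/d_0)\big]d\le d/32 .$$
So the next error fraction is at most $d_1+d/2\le d_0$. The same holds for the backward pass. At the fixed point, both error fractions are therefore at most $2d_1$. Decreasing $c$ absorbs the factor 2. ∎

We can now state the capacity. Fix a required overlap $\tau\in(0,1)$. Let $\alpha_{\rm opt}(\rho)$ be the supremum of the loads at which some local rule produces bipolar messages of limiting overlap at least $\tau$ in both layers. Define $\alpha_{\rm K}(\rho)$ in the same way, using any fixed number of steps of (1).

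**Corollary.** *For fixed $r$, $\sigma_b$ and $\tau$, as $\rho\uparrow1/2$,*
$$c(r)\,(1-2\rho)^{4/3}\le\alpha_{\rm K}(\rho)\le\alpha_{\rm opt}(\rho)=(1+o(1))\left(\tfrac92(1+r)\right)^{1/3}(1-2\rho)^{4/3}.$$

*Proof.* For fixed $\sigma_b$, both $\omega_\ell$ tend to 1 as $\alpha\to0$. Theorem 1 and Lemmas 5 and 6 give the claim among loads below a small $\alpha_0$.

For $\alpha\ge\alpha_0$, note that $\|\Psi_\ell\|\le C(q+\mu_\ell^3)$ when $q,\mu_\ell\le1/2$. By (11), a transmission raises $\mu=\max_\ell\mu_\ell$ to at most $C\alpha_0^{-1/2}(q+\mu^3)$. For small $q$, $\mu$ therefore stays below $2C\alpha_0^{-1/2}q$. By (9), overlap $\tau$ is never reached. ∎

## 4 Examples

### 4.1 Equal Layers

For $n=p$ we have $\omega_X=\omega_Y=1-\sigma_b^2\alpha$, and the threshold $q=q_*$ becomes
$$\frac{\alpha}{(1-\sigma_b^2\alpha)^2}=9^{1/3}(1-2\rho)^{4/3}.$$
Weight noise thus enters at leading order only when $m$ is comparable to $n/\sigma_b^2$. The table compares $q_*$ at $\alpha=0.01$ with the input needed to reach overlap 0.9 in one pass. The entries are values of the asymptotic formulas, not simulation results.

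| $\sigma_b^2$ | One pass: $1.645\sqrt{(1+\sigma_b^2)\alpha}$ | $q_*$ |
|---|---|---|
| 0 | 0.164 | 0.0183 |
| 0.4 | 0.195 | 0.0184 |
| 10 | 0.546 | 0.0214 |

### 4.2 Hopfield Network

Let $W=\sum_hX_hX_h^T-mI$, let $b_{ij}=b_{ji}$ be otherwise independent, and update all neurons synchronously. Then Theorem 1(a) and (b) hold with $\Delta=\sigma_b^2\alpha$, $\omega=1-\Delta$ and $A=\omega^4$, so that
$$q_*=(2/9)^{1/4}\,\alpha^{3/4}\,(1-\sigma_b^2\alpha)^{-3/2}.$$
The error bound of Theorem 2 holds for all sufficiently late states.

To verify this, use a single layer, with $\bar\ell=\ell$, and make the following changes.

- In Lemma 1, the noise is the neuron–neuron block of $\mathbf G$. The zero diagonal of $W$ gives $M(z)=\alpha(Sz-z)+\Delta Tz$. The graph count is unchanged.
- In Lemma 2, (11) has one term, and $P\le\|Sx\|^2-\Delta\|Sx-x\|^2$.
- In Lemma 3, omit $f_Y$.
- In Lemmas 4–6, the memory coefficients remain nonnegative. Use $\zeta=\operatorname{sgn}G(x_0)$.
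- In Theorem 2, the term $-mI$ adds $O(\alpha)$ to the second term of the field and $O(\alpha^2)$ to the bracket bounding the third.

## 5 Conclusion

For weak random inputs and a fixed level of multiplicative weight noise, the capacity of iterated BAM recall has order $n(1-2\rho)^{4/3}$. The best local rule has an explicit leading constant, and at small load we have found its dependence on the noise below the limit $\sigma_b^2m=\sqrt{np}$. Kosko's recall is optimal up to a constant factor at every fixed noise level.

The upper bounds cover any number of iterations independent of $n$. They do not cover recall times that grow with $n$, or decoders that process individual weights nonlinearly. The exact constant for Kosko's recall, and its behavior when $\sigma_b^2\alpha$ is not small, remain open.
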